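# Rising and Rotting Rested MAB with Linear Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rested multi-armed bandits (MAB) in which each expected reward is linear in the number of pulls of its arm, with slopes of either sign. We determine the minimax regret up to universal constants. A single rising arm, even a fully known one, changes the cost of $K$ rotting arms from $\tilde\Theta(\sqrt{KT})$ to
$$\Theta\big(\min\{K^{1/5}T^{4/5},\,T^{5/6}\}+K^{1/3}T^{2/3}\big).$$
In particular, the regret stays at $\Theta(T^{5/6})$ while $K$ grows from $T^{1/6}$ to $T^{1/2}$. We give tight bounds for every number of rising arms, with known or unknown identities, and show that no algorithm can adapt to this number.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses one of $K$ arms and tries to maximize its reward over $T$ rounds. In a *rested* bandit, the reward of an arm depends on how often that arm has been used. A worker may improve with practice (a *rising* arm) or tire of the task (a *rotting* arm).

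Each direction of change is well understood when the drift is linear. Rotting arms have regret $\tilde\Theta(\sqrt{KT})$ (Seznec et al., 2019). Rising arms have regret $\tilde\Theta(K^{3/5}T^{4/5})$ (Amichay and Mansour, 2025). Amichay and Mansour close by proposing the model with both kinds of arms. They expect their bound to carry over because the rising arms should dominate the regret.

We determine how far their bound can be improved in this model. It is the right bound when nothing is known about the signs of the slopes. However, the rising arms need not dominate. If they did, one rising arm would cost $\tilde O(T^{4/5}+\sqrt{KT})$, and we show that it can cost polynomially more.

The reason is that rotting arms on their own can be played myopically. A rising arm forces an early decision about whether to invest in it. To decide, the learner must predict what the rotting arms would *jointly* earn over the whole horizon.

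### 1.1 Our results

Let the expected rewards lie in $[0,1]$, let $K\le T$, and define
$$Q(K,T)=\begin{cases}K^{1/5}T^{4/5}, & K\le T^{1/6},\\ T^{5/6}, & T^{1/6}\le K\le T^{1/2},\\ K^{1/3}T^{2/3}, & K\ge T^{1/2}.\end{cases}$$
We prove the following minimax rates, each capped at $T$. None hides a logarithmic factor.

- If one specified arm may rise, the regret is $\Theta(Q(K,T))$. The lower bound holds even if that arm's reward function is revealed.
- If $r\ge1$ specified arms may rise, the regret is $\Theta(r^{3/5}T^{4/5}+Q(K,T))$.
- If at most one arm rises and its identity is unknown, the regret is $\Theta\big(K^{1/5}T^{4/5}+KT^{2/3}\ln^{1/3}(e+T/K^3)\big)$.
- If up to $r\ge 2$ arms rise and their identities are unknown, the regret is $\Theta(K^{3/5}T^{4/5})$.

All four are cases of Theorem 1, which also gives the dependence on the reward range. Theorem 14 shows that no algorithm attains both of the last two rates in general.

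### 1.2 Related Works

**Rotting rested MAB.** Heidari et al. (2016) studied the noiseless problem and Levine et al. (2017) the stochastic one. Seznec et al. (2019) obtained $\tilde O(\sqrt{KT})$ regret without a parametric assumption. We borrow from this line of work the pairing of over-pulled and under-pulled arms.

**Rising rested MAB.** Cella et al. (2021) considered parametric learning curves. Metelli et al. (2022) and Fiandri et al. (2024) considered concave ones, and the latter prove an $\Omega(T^{2/3})$ bound for two arms.

The closest work is Amichay and Mansour (2025). For non-negative slopes and rewards bounded by $\Phi$, they prove regret $O(T^{4/5}(\Phi K)^{3/5}\ln^{1/5}(\Phi KT))$, and a lower bound of $\Omega(K^{3/5}T^{4/5})$ for $\Phi=1$. We use their estimator, and their observation that each pull diverted from a rising arm has constant cost. Construction C in Section 5 is a variant of their lower bound.

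**Rewards that rise and fall.** Lindner et al. (2021) obtain asymptotically sublinear policy regret for single-peaked reward curves. Their results do not give minimax rates for our model.

**Techniques.** Our lower bounds use the hidden-arm averaging of Auer et al. (2002) and the change of measure of Lai and Robbins (1985). Avoiding logarithms by bounding the expected underestimation comes from the analysis of MOSS (Audibert and Bubeck, 2009). Recommending the choice of a random round appears in Bubeck et al. (2009).

## 2 Problem Setting and Preliminaries

**Rested MAB with linear drift.** There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns $\mu_i(n)+\xi_i(n)$, where $\mu_i(n)=b_i+L_in$. The noise variables are independent, centered and $1$-sub-Gaussian. We assume $\mu_i(n)\in[0,\Phi]$ for $0\le n\le T$. An arm is *rising* if $L_i>0$ and *rotting* otherwise.

For $1\le r\le p\le K$, the class $\mathcal C(p,r)$ consists of the instances with at most $r$ rising arms, all of which lie in $[p]=\{1,\dots,p\}$. We call the arms of $[p]$ *candidates*. Known identities correspond to $p=r$, and unknown identities to $p=K$. The learner knows $K,T,\Phi,p$ and $r$.

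**Policies and regret.** An *allocation* is a vector $n\in\mathbb Z_{\ge0}^K$ with sum $T$. Its value is $F(n)=\sum_i\sum_{s=1}^{n_i}\mu_i(s)$, and $\mathrm{OPT}=\max_nF(n)$. We write $N_i$ for the current number of pulls of arm $i$. The regret of a possibly randomized policy is
$$\Re=\mathrm{OPT}-\mathbb E\,F(N_1,\dots,N_K),$$
with the counts taken at time $T$. Let $\Re^*(p,r)$ be the minimax regret over $\mathcal C(p,r)$.

Put $S=\Phi^2T$ and $x=p^3/S$, and define
$$\alpha=\frac KT+\Big(\frac KS\Big)^{1/3}+\min\Big\{\Big(\frac KS\Big)^{1/5},S^{-1/6}\Big\},\qquad
\beta_r=\begin{cases}\big(x\ln(e+1/x)\big)^{1/3},& r=1,\\ x^{1/5},& r\ge2.\end{cases}$$

**Theorem 1.** *For all $K\ge2$, $T\ge1$, $\Phi>0$ and $1\le r\le p\le K$,*
$$\Re^*(p,r)=\Theta\big(\Phi T\min\{1,\alpha+\beta_r\}\big).$$

All implied constants in this paper are universal. Theorem 1 follows from Theorems 7, 11 and 13.

From now on we divide the rewards by $\Phi$. The means then lie in $[0,1]$, the slopes satisfy $|L_i|\le1/T$, and the noise is $\sigma$-sub-Gaussian with $\sigma=1/\Phi$. Note that $S=T/\sigma^2$.

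**Characterization of the optimal policy.** The optimum may use many arms, but it has the following structure.

**Lemma 2.** *An optimal allocation uses at most one rising arm.*

*Proof.* Fix the total number of pulls of two rising arms. Their joint reward is a strictly convex function of the split, so it is maximized only at an endpoint. ∎

Fix an optimal allocation $n^*$. Let $j^*$ be the rising arm it uses, and set $j^*=1$ if it uses none.

**Notations.** Given the first $N\ge2$ rewards of arm $i$, let $q=\lfloor N/2\rfloor$. Let $A_1$ be the average of the first $q$ rewards and $A_2$ the average of the next $q$. Our estimates of the slope, the intercept and the line are
$$\hat L_i^N=\frac{A_2-A_1}{q},\qquad \hat b_i^N=A_1-\frac{q+1}2\hat L_i^N,\qquad \psi_i^N(s)=\hat b_i^N+s\hat L_i^N .$$
We regard all rewards as drawn in advance, so these are defined whether or not the pulls occur. The pair $(i,s)$ denotes the $s$-th pull of arm $i$.

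## 3 Algorithm for Rising and Rotting Rested MAB with Linear Drift

This section handles any number of rising candidates. Set $\varepsilon=\alpha+\beta_2$. We assume $\varepsilon\le1/9$, since otherwise every policy has regret $O(\varepsilon T)$.

The idea is to *rehearse* the greedy policy at a reduced scale. We book $T$ hypothetical pulls, each on the arm with the best forecast. For every $1/\varepsilon$ bookings of an arm we pull it once. Arms whose rewards must be predicted further ahead thus receive proportionally more samples. We then choose one candidate that may exceed its bookings, and commit to an allocation.

The parameters are $M=\lceil(\sigma T/\varepsilon)^{2/3}\rceil$, $B=\lceil\varepsilon T\rceil$ and
$$m=\begin{cases}2+\lfloor\sigma^2\varepsilon^{-2}\rfloor,&\varepsilon\ge S^{-1/6},\\ 2+\lfloor\sigma^2\varepsilon^{-4}\rfloor,&\varepsilon<S^{-1/6},\end{cases}\qquad h(s)=m+\lfloor\varepsilon s\rfloor .$$
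Let clip denote projection onto $[-1/T,0]$. The rehearsal treats every arm as rotting. The clipped mean of pull $(i,s)$ and its forecast are
$$\mu_i^-(s)=b_i+s\,\mathrm{clip}(L_i),\qquad v_i(s)=\hat b_i^{h(s)}+s\,\mathrm{clip}\big(\hat L_i^{h(s)}\big).$$
The function $\mu_i^-$ is non-increasing, is at most $\mu_i$, and equals $\mu_i$ for a rotting arm.

Let $a_i$ be the number of bookings of arm $i$. For a candidate $j$, let $\mathcal A_j$ be the set of allocations with $n_i\le a_i$ for all $i\ne j$. For $n\in\mathcal A_j$ define
$$H_j(n)=\sum_{s=1}^{n_j}\mu_j(s)+\sum_{i\ne j}\sum_{s=1}^{n_i}\mu_i^-(s),\qquad
\hat H_j^N(n)=\sum_{s=1}^{n_j}\psi_j^N(s)+\sum_{i\ne j}\sum_{s=1}^{n_i}v_i(s).$$
Note that $H_j(n)\le F(n)$.

> **Algorithm 1: Rehearse and Commit**
>
> 1. *Rehearse.* Set $a=0$ and repeat $T$ times:
>    - Pull each arm $i$, as needed, until $N_i\ge h(a_i+1)$.
>    - Choose $i$ maximizing $v_i(a_i+1)$, and increase $a_i$ by one.
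> 2. *Select.* Pull each candidate $j$ until $N_j\ge M$. Then, for $t=1,\dots,B$:
>    - Choose $(J_t,n^t)$ maximizing $\hat H_j^{N_j}(n)$ over $j\in[p]$ and $n\in\mathcal A_j$.
>    - Pull $J_t$ once.
> 3. *Commit.* Draw $t$ uniformly from $[B]$ and set $\hat n=n^t$. In every remaining round, pull an arm with $N_i<\hat n_i$.

The maximization in step 2 is separable, so dynamic programming solves it in time polynomial in $K$ and $T$.

**Overview of regret analysis.** We use four lemmas, proved in Appendix B. The first bounds the exploration.

**Lemma 3.** *Steps 1 and 2 make at most $9\varepsilon T$ pulls.*

Next we control the forecast errors. Define
$$e_i(s)=|v_i(s)-\mu_i^-(s)|,\qquad D_i=\max_{s\in[T]}e_i(s),\qquad \mathcal E=\sum_i\sum_{s=1}^{a_i}e_i(s).$$

**Lemma 4.** *We have $\mathbb E D_i=O(\varepsilon)$ for every $i$, and $\mathbb E\,\mathcal E=O(\varepsilon T)$.*

This lemma explains the plateau. During the first $\varepsilon T$ bookings of an arm, its slope changes the forecast by at most $\varepsilon$. By then the arm has $\varepsilon^2T$ samples. Extrapolating by a factor $1/\varepsilon$ to accuracy $\varepsilon$ takes $\sigma^2\varepsilon^{-4}$ samples. When $\varepsilon\ge S^{-1/6}$, these have therefore been collected by the time the slope matters.

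The last two lemmas show that the bookings preserve a good allocation, and that step 2 finds one.

**Lemma 5.** *Some $n'\in\mathcal A_{j^*}$ satisfies $H_{j^*}(n')\ge\mathrm{OPT}-\mathcal E-\sum_in_i^*D_i$.*

**Lemma 6.** *For this $n'$, we have $\mathbb E F(\hat n)\ge\mathbb E H_{j^*}(n')-2\,\mathbb E\,\mathcal E-O(\varepsilon T)$.*

**Theorem 7.** *Algorithm 1 has regret $O((\alpha+\beta_2)T)$ on $\mathcal C(p,p)$.*

*Proof.* Only pulls from steps 1 and 2 can exceed $\hat n$. By Lemma 3, at most $9\varepsilon T$ pulls of $\hat n$ remain unplayed, and each is worth at most $1$. Lemmas 5 and 6 give
$$\Re\le9\varepsilon T+3\,\mathbb E\,\mathcal E+\sum_in_i^*\,\mathbb ED_i+O(\varepsilon T).$$
The $n_i^*$ are deterministic and sum to $T$, so Lemma 4 completes the proof. ∎

## 4 Upper Bound for a Single Hidden Rising Arm

Suppose that at most one candidate rises. We can then play optimistically until the rising arm is detected, and afterwards run Algorithm 1 with a single candidate.

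In this section set $\varepsilon=\alpha+\beta_1$, and again assume $\varepsilon\le1/9$. Let
$$\Lambda=\ln(e+1/x),\qquad m=2+\lfloor\sigma^2\varepsilon^{-2}\rfloor,\qquad M=\lceil(\sigma^2T^2\Lambda)^{1/3}\rceil,$$
and for $N\ge M$ let
$$w(N)=54\,\sigma N^{-3/2}\sqrt{\Lambda+\ln(N/M)}.$$
The index of arm $i$ after $N$ pulls is
$$U_i(N)=\begin{cases}\psi_i^N(N+1)+T\big(\hat L_i^N+w(N)\big)_+,& i\le p,\\ \psi_i^N(N+1),& i>p.\end{cases}$$

> **Algorithm 2: Search and Rehearse**
>
> 1. Pull every arm $m$ times. Pull every candidate $j$ until $N_j\ge M$.
> 2. While rounds remain and $\hat L_j^{N_j}\le p\,w(N_j)$ for all candidates $j$, pull an arm maximizing $U_i(N_i)$.
> 3. If rounds remain, take a candidate $j$ that violates this inequality. Run Algorithm 1 afresh on the remaining rounds, with $j$ as its only candidate. (Play arbitrarily if the accuracy parameter of that run exceeds $1/9$.)

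**Overview of regret analysis.** The slope bonus has to be valid only for the rising arm. False detections have to be excluded for all candidates, which is why the threshold is larger.

**Definition 8.** The good event $G$ is that, for all $M\le N\le T$, every candidate satisfies $|\hat L_i^N-L_i|\le p\,w(N)$, and the rising arm, if any, satisfies $|\hat L_i^N-L_i|\le w(N)$.

**Lemma 9.** *$\Pr(\bar G)\le8\varepsilon$.*

Let $a$ now denote the pull counts at the end of step 2. Let $\mathrm{OPT}(a)$ be the best value of an allocation $n\ge a$.

**Lemma 10.** *$\mathbb E[(\mathrm{OPT}-\mathrm{OPT}(a))\mathbf 1_G]=O(\varepsilon T)$.*

Both lemmas are proved in Appendix C.

**Theorem 11.** *Algorithm 2 has regret $O((\alpha+\beta_1)T)$ on $\mathcal C(p,1)$.*

*Proof.* Lemmas 9 and 10 give $\mathbb E[\mathrm{OPT}-\mathrm{OPT}(a)]=O(\varepsilon T)$. It remains to bound the loss in step 3 relative to $\mathrm{OPT}(a)$.

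If step 3 selects a rotting arm, then $G$ fails. This case contributes at most $8\varepsilon T$.

Otherwise, condition on the history at the start of step 3. The unused noise keeps its distribution. After relabeling, the lines $\mu_i(a_i+\cdot)$ form an instance of $\mathcal C(1,1)$ with horizon at most $T$. The bound of Theorem 7 is non-decreasing in the horizon, so the conditional expected loss is $O((\alpha+S^{-1/5})T)$. Finally, $\varepsilon\le1/9$ implies $S\ge1$, and hence $S^{-1/5}\le\alpha$. ∎

## 5 Lower Bound for Rising and Rotting Rested MAB with Linear Drift

We first describe the main construction for $\sigma=1$. A known rising arm earns $T/2$ if it is always played. There are also $k$ rotting arms, which start at $1/2+\varepsilon$ and have slope $-4k\varepsilon/T$. Together they are slightly worse than the rising arm. If one of them is secretly flat, that arm is slightly better.

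Testing one slope takes about $(T/(k\varepsilon))^{2/3}$ pulls. If no arm is flat, each of these pulls has constant cost. Balancing $k(T/(k\varepsilon))^{2/3}$ against $\varepsilon T$ gives regret $k^{1/5}T^{4/5}$. Bounded rewards require $k\varepsilon=O(1)$, which limits $k$ to order $T^{1/6}$.

We now define the profiles. All noise is $\mathcal N(0,\sigma^2)$. Write $\langle c,\ell\rangle$ for the arm with $\mu(n)=c+\ell(n-\tfrac12)/T$. Its first $zT$ pulls earn exactly $T(cz+\ell z^2/2)$.

Fix $0<\rho\le\varepsilon\le1/16$ and $1\le k\le K-1$. Arm 1 is $\langle\frac14,\frac12\rangle$. Arms $2,\dots,k+1$ are *test arms*, and any other arms have mean $0$. In profile $\mathcal I_0$ all test arms are ordinary. In profile $\mathcal I_j$ the test arm $j$ is improved. We use three constructions.

| Construction | Ordinary arm | Improved arm | $\kappa$ |
|---|---|---|---|
| A | $\langle\frac12+\varepsilon,-4k\varepsilon\rangle$ | $\langle\frac12+\varepsilon,0\rangle$ | $22\,\varepsilon^2\rho^3S/k$ |
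| B | $\langle\frac12-\varepsilon,0\rangle$ | $\langle\frac12+\varepsilon,0\rangle$ | $4\,\varepsilon^2\rho S/k$ |
| C | $\langle\frac12-\varepsilon,0\rangle$ | $\langle\frac12-\varepsilon,4\varepsilon\rangle$ | $22\,\varepsilon^2\rho^3S/k^3$ |

In A we require $k\varepsilon\le1/8$. All means then lie in $[0,1]$. The profiles of A and B belong to $\mathcal C(1,1)$. In C with $k=p-1$, we have $\mathcal I_0\in\mathcal C(p,1)$ and $\mathcal I_j\in\mathcal C(p,2)$.

**Lemma 12.** *In each construction, if $\kappa\le1/32$, then every policy has regret at least $\rho T/16$ on $\mathcal I_0$ or at least $\varepsilon T/16$ on some $\mathcal I_j$.*

**Theorem 13.** *Every policy has regret $\Omega(T\min\{1,\alpha+\beta_r\})$ on some instance of $\mathcal C(p,r)$.*

*Proof Sketch.* Take $\rho=\varepsilon$ in Lemma 12. Constructions A and B give the two noise-dependent terms of $\alpha$, and C gives $\beta_2$. The term $K/T$ is the cost of trying the arms. For $\beta_1$ we hide one steeply rising arm among flat ones. Missing it costs $\Omega(T)$, so the probability of a miss must be small, and this produces the logarithm. Appendix D contains full proofs of the lemma and the theorem.

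**Impossibility result when the number of rising arms is unknown.** Algorithm 2 relies on the promise $r=1$. This cannot be avoided.

**Theorem 14.** *Let $p\ge2$. Suppose a policy has worst-case regret $\rho_1T$ on $\mathcal C(p,1)$ and $\rho_2T$ on $\mathcal C(p,2)$, where $\rho_2\le1/512$. Then $\rho_1^3\rho_2^2=\Omega(x)$.*

*Proof.* We have $0<\rho_1\le\rho_2$, by Theorem 13 and inclusion of the classes. Use construction C with $k=p-1$, $\rho=32\rho_1$ and $\varepsilon=32\rho_2$. Both conclusions of Lemma 12 fail. Hence $1/32<\kappa\le176\cdot32^5\rho_1^3\rho_2^2/x$. ∎

For example, take $\Phi=1$ and $p=K=T^{1/6}$. A policy with the optimal regret $O(T^{9/10})$ for two rising arms also suffers $\Omega(T^{9/10})$ with one. The minimax rate for one is $\Theta(T^{5/6}\ln^{1/3}T)$.

## 6 Discussion

Rising and rotting arms do not contribute separately to the regret. A rising arm makes every early pull costly, while the rotting arms determine how many early pulls are needed. Theorem 1 gives the resulting rate for all parameters.

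The theorem also covers the model of Amichay and Mansour, because construction C has no negative slopes. For $\Phi K\le T^2$, the rate there is $\Theta(\min\{\Phi T,(\Phi K)^{3/5}T^{4/5}\})$. The logarithm in their upper bound can thus be removed, and their dependence on $\Phi$ is optimal.

The plateau depends on the rewards being bounded below. The condition $k\varepsilon\le1/8$ is used only to keep the means in range. If one bounds only the initial reward and the decay per pull, as Seznec et al. (2019) do, construction A allows $k=K-1$. For $\Phi=1$ it then gives $\Omega(K^{1/5}T^{4/5})$ for all $K\le T$. We have not proved a matching upper bound in that larger model.

## A Concentration Lemmas

Set $\xi_i(n)=0$ for $n>T$, and define
$$X_i(n)=\sum_{s=1}^n\xi_i(s),\qquad W_i(N)=\max_{n\le N}|X_i(n)|,\qquad Z_i(N)=\frac{W_i(N)}{\sigma\sqrt N}.$$
We use two standard consequences of Doob's maximal inequalities. For a bounded stopping time $\tau$ of a filtration in which the increments of $X_i$ are independent of the past, and for fixed $N$ and $u>0$,
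$$\mathbb E\,W_i(\tau)^2\le4\sigma^2\,\mathbb E\tau,\qquad \Pr(W_i(N)\ge u)\le2e^{-u^2/(2\sigma^2N)}.\tag{1}$$

**Lemma 15.**

(a) *For $N\ge2$, $|\hat L_i^N-L_i|\le27W_i(N)/N^2$ and $|\hat b_i^N-b_i|\le12W_i(N)/N$.*

(b) *For $u>0$, $\mathbb E\sup_{N\ge u}W_i(N)/N\le10\sigma/\sqrt u$.*

(c) *If an adaptive procedure always stops within $t$ pulls, its final counts satisfy $\mathbb E\sum_i\sum_{N=1}^{N_i}Z_i(N)\le4t$.*

(d) *For $\Lambda>0$ and an integer $M\ge1$, with probability at least $1-4e^{-\Lambda}$ we have $Z_i(N)\le2\sqrt{\Lambda+\ln(N/M)}$ for all $N\ge M$.*

*Proof.* (a) By linearity of the means,
$$\hat L_i^N-L_i=\frac{X_i(2q)-2X_i(q)}{q^2},\qquad \hat b_i^N-b_i=\frac{X_i(q)}q-\frac{q+1}2(\hat L_i^N-L_i).$$
The absolute values are at most $3W_i(N)/q^2$ and $4W_i(N)/q$. Now use $q\ge N/3$.

(b) We may round $u$ up to an integer. Splitting into dyadic ranges and using (1), the expectation is at most
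$$\sum_{l\ge0}\frac{\mathbb EW_i(2^{l+1}u)}{2^lu}\le\frac{2\sqrt2\,\sigma}{\sqrt u}\sum_{l\ge0}2^{-l/2}\le\frac{10\sigma}{\sqrt u}.$$

(c) Condition on the learner's randomness and on the noise of all arms other than $i$. Then $N_i$ is a stopping time for $X_i$. Since $W_i$ is non-decreasing,
$$\sum_{N=1}^{N_i}Z_i(N)\le2W_i(N_i)\sqrt{N_i}/\sigma .$$
By Cauchy–Schwarz and (1), the expectation is at most $4\,\mathbb EN_i$. Sum over $i$.

(d) A violation with $2^lM\le N<2^{l+1}M$ implies $W_i(2^{l+1}M)>2\sigma\sqrt{2^lM(\Lambda+l\ln2)}$. By (1), this has probability at most $2e^{-\Lambda}2^{-l}$. Sum over $l\ge0$. ∎

## B Proofs from Section 3

**Proof of Lemma 3.** We have $K\le\varepsilon T$. If $\varepsilon\ge S^{-1/6}$, we use $\varepsilon^3\ge K/S$ to get $K\sigma^2\varepsilon^{-2}\le\varepsilon T$. If $\varepsilon<S^{-1/6}$, the definition of $\alpha$ forces $\varepsilon^5\ge K/S$, so $K\sigma^2\varepsilon^{-4}\le\varepsilon T$. In both cases $Km\le3\varepsilon T$. The number of pulls in step 1 is therefore at most
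$$\sum_ih(a_i+1)\le Km+\varepsilon(T+K)\le5\varepsilon T.$$
Next, $\varepsilon^5\ge p^3/S$ gives $p(\sigma T/\varepsilon)^{2/3}\le\varepsilon T$, so $pM\le2\varepsilon T$. Finally, $B\le2\varepsilon T$. ∎

**Proof of Lemma 4.** Let $N=h(s)$, so that $s\le N/\varepsilon$. The map clip is $1$-Lipschitz and its range has length $1/T$. By Lemma 15(a),
$$e_i(s)\le\frac{12W_i(N)}N+\frac N\varepsilon\min\Big\{\frac1T,\frac{27W_i(N)}{N^2}\Big\}.$$
By the choice of $m$, the case $N<\sigma^2\varepsilon^{-4}$ occurs only if $\varepsilon\ge S^{-1/6}$. In that case $N/(\varepsilon T)\le1/(\varepsilon^5S)\le\varepsilon$. Hence, in all cases,
$$e_i(s)\le\varepsilon+\frac{12W_i(N)}N+\mathbf 1[N\ge\sigma^2\varepsilon^{-4}]\,\frac{27W_i(N)}{\varepsilon N}.\tag{2}$$
We always have $N\ge m\ge\sigma^2\varepsilon^{-2}$. Applying Lemma 15(b) to the last two terms gives $\mathbb ED_i\le\varepsilon+120\varepsilon+270\varepsilon$.

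Inequality (2) also gives $e_i(s)\le\varepsilon+39\varepsilon Z_i(h(s))$. The function $h$ takes each value at most $2/\varepsilon$ times. With the counts $N_i$ at the end of step 1,
$$\mathcal E\le\varepsilon T+78\sum_i\sum_{N=1}^{N_i}Z_i(N).$$
By Lemmas 3 and 15(c), the expectation is $O(\varepsilon T)$. ∎

**Proof of Lemma 5.** Delete from $n^*$ all pulls $(i,s)$ with $i\ne j^*$ and $a_i<s\le n_i^*$. Let $d$ be their number. Both $a$ and $n^*$ sum to $T$, so $\sum_j(a_j-n_j^*)_+\ge d$. We can therefore add $d$ booked pulls $(j,s')$ with $n_j^*<s'\le a_j$, in increasing order on each arm. The result is an allocation $n'\in\mathcal A_{j^*}$.

Pair the deleted pulls with the added ones, and consider a pair $(i,s)$, $(j,s')$. When $(j,s')$ was booked, the next unbooked pull of arm $i$ was some $s''\le a_i+1\le s$. The greedy rule gives $v_i(s'')\le v_j(s')$. Thus
$$\mu_i^-(s)\le\mu_i^-(s'')\le v_j(s')+D_i\le\mu_j^-(s')+e_j(s')+D_i.$$
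The deleted pull contributed $\mu_i^-(s)$ to $H_{j^*}$, and the added pull contributes at least $\mu_j^-(s')$. At most $n_i^*$ pulls of arm $i$ were deleted, so the total decrease is at most $\mathcal E+\sum_in_i^*D_i$. By Lemma 2, $H_{j^*}(n^*)=\mathrm{OPT}$. ∎

**Proof of Lemma 6.** Let $\zeta_j(N)=39TW_j(N)/N^2$. For $s,N\le T$, Lemma 15(a) gives $|\psi_j^N(s)-\mu_j(s)|\le\zeta_j(N)$. Therefore
$$|\hat H_j^N(n)-H_j(n)|\le\mathcal E+T\zeta_j(N)\qquad\text{for all }n\in\mathcal A_j.$$
Let $\nu_t$ be the count of arm $J_t$ when it is chosen. Comparing $(J_t,n^t)$ with $(j^*,n')$ gives
$$F(n^t)\ge H_{J_t}(n^t)\ge H_{j^*}(n')-2\mathcal E-T\zeta_{J_t}(\nu_t)-T\sup_{N\ge M}\zeta_{j^*}(N).\tag{3}$$
By Lemma 15(b), the supremum has expectation at most $390\,\sigma TM^{-3/2}\le390\varepsilon$.

For $N\ge M$ we have $\zeta_j(N)\le39\varepsilon Z_j(N)$. The pairs $(J_t,\nu_t)$ are distinct, so Lemmas 3 and 15(c) give
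$$\frac1B\,\mathbb E\sum_{t=1}^B\zeta_{J_t}(\nu_t)\le\frac{39\varepsilon\cdot36\varepsilon T}B=O(\varepsilon).$$
Average (3) over $t$ and take expectations. ∎

## C Proofs from Section 4

**Proof of Lemma 9.** By Lemma 15(a) and (d), the condition on the rising arm fails with probability at most $4e^{-\Lambda}$.

For $u\ge1$ we have $p^2u\ge u+\ln p$. Applying (d) with $\Lambda+\ln p$ shows that each candidate violates its condition with probability at most $4e^{-\Lambda}/p$. Hence
$$\Pr(\bar G)\le8e^{-\Lambda}\le8x\le8\beta_1^3\le8\varepsilon. \qquad ∎$$

**Proof of Lemma 10.** As in Lemma 3, $Km\le3\varepsilon T$. Also $pM\le\beta_1T+p\le2\varepsilon T$. Step 1 thus makes at most $5\varepsilon T$ pulls.

*Bounds on the index.* Put $g_i(N)=53W_i(N)/N$ and $D_i'=\sup_{N\ge m}g_i(N)$. Lemma 15(a) gives $|\psi_i^N(N+1)-\mu_i(N+1)|\le g_i(N)$. On $G$, every index used in step 2 therefore satisfies
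$$\mu_i(s)\le\mu_i(N+1)+T(L_i)_+\le U_i(N)+D_i'\qquad\text{for }N<s\le T.\tag{4}$$
In the other direction, whenever step 2 pulls arm $i$ at count $N$,
$$U_i(N)\le\mu_i(N+1)+g_i(N)+u_i(N),\tag{5}$$
where
$$u_i(N)=\begin{cases}0,& i>p,\\ T\big(27W_i(N)/N^2+w(N)\big),& i\text{ is a rotting candidate},\\ T(p+1)\,w(N),& i\text{ is rising}.\end{cases}$$
The last case holds because the loop condition of step 2 is satisfied.

*Exchange.* Add to $n^*$ all pulls $(j,s')$ with $n_j^*<s'\le a_j$. Since $\sum_ia_i\le T$, we can delete equally many pulls $(i,s)$ with $a_i<s\le n_i^*$, in decreasing order on each arm. This gives an allocation $n\ge a$. Pair the added pulls with the deleted ones.

A pair whose added pull was made in step 1 loses at most $1$. Suppose instead that the added pull $(j,N+1)$ was made in step 2. At that moment arm $i$ had fewer than $s$ pulls, and its index was at most $U_j(N)$. By (4) and (5), the pair loses at most $D_i'+g_j(N)+u_j(N)$. Hence, on $G$,
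$$\mathrm{OPT}-\mathrm{OPT}(a)\le5\varepsilon T+\sum_in_i^*D_i'+\sum_i\sum_{N=m}^{a_i}g_i(N)+\sum_{i\le p}\sum_{N\ge M}u_i(N).$$

*Expectations.* All terms on the right are non-negative, so we may drop the indicator of $G$. Lemma 15(b) gives $\mathbb ED_i'\le530\varepsilon$. For $N\ge m$ we have $g_i(N)\le53\varepsilon Z_i(N)$, so Lemma 15(c) bounds the expectation of the third term by $212\varepsilon T$.

By (1), $27\,\mathbb EW_i(N)/N^2\le w(N)$. There is at most one rising arm, so the last term has expectation at most
$$4pT\sum_{N\ge M}w(N)\le216\,p\sigma T\sum_{l\ge0}\sqrt{\frac{\Lambda+l+1}{2^lM}}=O\Big(p\sigma T\sqrt{\Lambda/M}\Big).$$
Since $\sigma T\sqrt\Lambda\le M^{3/2}$, this is $O(pM)=O(\varepsilon T)$. ∎

## D Proofs for Section 5

In this appendix $N_j$ is the final count of arm $j$, and $\Pr_j$ denotes probability under $\mathcal I_j$. The realized loss $\mathrm{OPT}-F(N_1,\dots,N_K)$ is always non-negative.

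Suppose two profiles differ only in arm $j$. Consider an event that is determined by the run and implies $N_j\le u$. It is a function of the learner's randomness, the rewards of the other arms, and the first $\lfloor u\rfloor$ rewards of arm $j$. Since $\sum_{1\le s\le u}(s-\frac12)^2\le u^3/3$, the KL divergence between the two laws of these variables is at most
$$\frac{(\Delta c)^2u}{2\sigma^2}\ \text{ if only $c$ differs},\qquad \frac{(\Delta\ell)^2u^3}{6\sigma^2T^2}\ \text{ if only $\ell$ differs}.\tag{6}$$
For $u=2\rho T/k$, this is at most $\kappa$ in each construction.

**Proof of Lemma 12.** Let $y$ be the fraction of pulls not given to arm 1. Arm 1 earns
$$T\Big(\frac{1-y}2-\frac{y(1-y)}4\Big).$$

*Loss under $\mathcal I_0$.* If the test arms share a fraction $y'\le y$ of the pulls, they earn at most $T(y'/2+\varepsilon y'-2\varepsilon y'^2)$. In A this holds because their individual fractions satisfy $\sum_iz_i^2\ge y'^2/k$. In B and C it holds because $y'^2\le y'$. The bound is increasing in $y'$, so we may replace $y'$ by $y$.

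Since $\mathrm{OPT}\ge T/2$, the loss divided by $T$ is at least
$$\Big(\frac14-2\varepsilon\Big)y(1-y)+\varepsilon y\ \ge\ \frac{y(1-y)}8+\varepsilon y.$$
The right side is concave, and is at least $\rho/8$ at both $y=\rho$ and $y=1$. The loss is thus at least $\rho T/8$ whenever $y\ge\rho$.

*Loss under $\mathcal I_j$.* Every arm other than arm 1 earns at most $(\frac12+\varepsilon)zT$ from $zT$ pulls. Arm $j$ attains this at $z=1$. The loss is therefore at least $\varepsilon(1-y)T$, which is at least $\varepsilon T/2$ whenever $y\le\rho$.

*Change of measure.* If $\Pr_0(y>\rho)\ge1/2$, the first conclusion holds. Suppose not. When $y\le\rho$, at least half of the test arms have $N_j\le2\rho T/k$. So for some $j$, the event
$$E_j=\{y\le\rho,\ N_j\le2\rho T/k\}$$
has $\Pr_0(E_j)\ge1/4$. Pinsker's inequality gives $\Pr_j(E_j)\ge1/4-\sqrt{\kappa/2}\ge1/8$. The regret on $\mathcal I_j$ is then at least $\varepsilon T/16$. ∎

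**Proof of Theorem 13.** It suffices to prove the bound for each term separately, capped at $1$.

*The term $K/T$.* Give a uniformly random arm constant mean $1$ and all other arms mean $0$. Remove the noise, which can only help the learner. With probability at least $1/2$, the first $\min\{T,\lfloor K/2\rfloor\}$ pulls all miss the good arm. The regret is $\Omega(\min\{T,K\})$. This settles the case $T=1$, so assume $T\ge2$.

*The other terms of $\alpha$, and $\beta_2$.* Apply Lemma 12 with $\rho=\varepsilon$ and the following parameters.

- In A, take $\varepsilon=\frac1{16}\min\{1,(K/S)^{1/5},S^{-1/6}\}$ and $k=\min\{K-1,\lfloor1/(8\varepsilon)\rfloor\}$. Then $k\ge\min\{K/2,1/(16\varepsilon)\}$, so $\kappa\le22\max\{2\varepsilon^5S/K,\,16\varepsilon^6S\}\le44/16^5$.
- In B, take $\varepsilon=\frac1{16}\min\{1,(K/S)^{1/3}\}$ and $k=K-1$. Then $\kappa\le8/16^3$.
- In C, for $r\ge2$, take $\varepsilon=\frac1{16}\min\{1,x^{1/5}\}$ and $k=p-1$. Then $\kappa\le176/16^5$.

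In each case $\kappa\le1/32$, so some profile has regret at least $\varepsilon T/16$.

*The term $\beta_1$.* If $p=1$, then $\min\{1,\beta_1\}=O(\min\{1,S^{-1/5}\})=O(\min\{1,\alpha\})$, and we are done.

For $p\ge2$ we use new profiles. In $\mathcal I_0$, arm 1 is $\langle\frac12,0\rangle$ and all other arms are $\langle\frac14,0\rangle$. For $2\le j\le p$, profile $\mathcal I_j$ replaces arm $j$ by $\langle\frac14,\frac34\rangle$. All these profiles lie in $\mathcal C(p,1)$. Suppose a policy has regret at most $\rho T$ on each of them, where $0<\rho\le2^{-10}$. We must show $\rho=\Omega(\beta_1)$.

Under $\mathcal I_0$, each pull outside arm 1 loses $1/4$. So some $j\in\{2,\dots,p\}$ has $\mathbb E_0N_j\le8\rho T/p$. By Markov's inequality, the event $E=\{N_j\le16\rho T/p\}$ has $\Pr_0(E)\ge1/2$.

Under $\mathcal I_j$, always playing arm $j$ earns $5T/8$. On $E$ the policy earns at most $T/2$, because $z/4+3z^2/8\le z/2$ for $z\le2/3$. Hence $\Pr_j(E)\le8\rho$.

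The binary relative entropy satisfies $\mathrm{kl}(u,v)\ge u\ln(1/v)-\ln2$. By data processing and (6),
$$\frac{384\rho^3}x\ \ge\ \frac12\ln\frac1{8\rho}-\ln2\ =\ \frac12\ln\frac1{32\rho}\ \ge\ \frac14\ln\frac1\rho.$$
If $\rho\le x^{1/4}$, then $\ln(1/\rho)\ge\max\{1,\frac14\ln(1/x)\}=\Omega(\ln(e+1/x))$, and the display gives $\rho=\Omega(\beta_1)$. If $\rho>x^{1/4}$, then $x<1$, so $\beta_1=O(x^{1/4})=O(\rho)$. ∎
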